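\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\APS}{\mathrm{APS}}
\newcommand{\MMS}{\mathrm{MMS}}

\title{On fair allocation of all items to non-monotone submodular agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fair allocation of indivisible items when every item must be allocated, and valuations are normalized, nonnegative and submodular, but need not be monotone. Our benchmarks are the maximin share (MMS) and the anyprice share (APS), both defined without disposal of items. For monotone submodular valuations, Ben Uziahu and Feige gave $\frac13$-APS and $\frac{10}{27}$-MMS allocations, using a bidding game whose unsold items are handed out arbitrarily. Without monotonicity, such items can destroy the value of a bundle. We show that for two agents with equal entitlements, no positive fraction of the MMS can be guaranteed. Our main result is that this is the only exception. For every vector of entitlements other than $(\frac12,\frac12)$, a deterministic polynomial time algorithm allocates all items and gives each agent $\frac{1}{100}$ of her APS. For three or more agents with equal entitlements, we also prove that all items can be allocated so that each agent gets $\frac1{10}$ of her MMS.
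\end{abstract}

\section{Introduction}

A set $\M$ of $m$ indivisible items is to be divided among $n$ agents. Agent $i$ has a submodular valuation $v_i\colon 2^{\M}\to\mathbb{R}_{\ge0}$ and an entitlement $b_i>0$, where $\sum_i b_i=1$. Ben Uziahu and Feige~\cite{BUF23} showed that if the valuations are monotone, every agent can secure a constant fraction of her fair share in a bidding game. The game stops when the budgets run out, and the items that remain are handed out arbitrarily. Monotonicity makes this last step harmless. We ask what happens without it.

\begin{quote}
\emph{If valuations are nonnegative and submodular but not monotone, and no item may be discarded, can every agent still get a constant fraction of her share?}
\end{quote}

For an example of this setting, consider a firm that divides its newly hired employees among departments of different sizes. The skills of the employees overlap, so the output of a department has diminishing returns. Every pair of colleagues also adds some coordination cost. The resulting valuation is submodular, and an additional employee may decrease it. Still, every employee has to be placed in some department.

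\subsection{Fairness notions}

We use the maximin share (MMS) of Budish~\cite{Budish11} for equal entitlements, and the anyprice share (APS) of Babaioff, Ezra and Feige~\cite{BEF24} for arbitrary entitlements. Both are based on a partition of the items that the agent proposes, integral for the MMS and fractional for the APS. As the allocation has to place all items, so does this partition. Definitions appear in Section~\ref{sec:definitions}. An allocation is \emph{complete} if its bundles form a partition of $\M$.

\subsection{Classes of valuation functions}

A function $v$ is \emph{submodular} if $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T\subseteq\M$. In this paper a \emph{submodular valuation} is a submodular function that is normalized ($v(\emptyset)=0$) and nonnegative. It need not be monotone. Cut functions of graphs and of directed graphs are standard examples.

Algorithms access valuations through value queries. In algorithmic statements, valuations are integer valued and entitlements are rational. Polynomial time means polynomial in $n$, $m$, the encoding length of the entitlements, and $\log K$, where $K=\max_i\sum_{e}v_i(\{e\})$.

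\subsection{Our main results}

The answer to our question is negative already in a very small instance.

\begin{proposition}\label{prop:two}
There is an instance with four items and two agents of equal entitlements, whose valuations are directed cut functions, in which both agents have positive MMS and every complete allocation gives some agent value~$0$.
\end{proposition}

One might expect that such an example can be padded with more agents, or that it survives a small change in the entitlements. Our main theorem shows that neither is possible.

\begin{theorem}\label{thm:APS}
Suppose that the agents have submodular valuations (nonnegative, not necessarily monotone) and that the vector of entitlements is not $(\frac12,\frac12)$. Then there is a complete allocation in which every agent gets at least $\frac1{100}$ of her APS. Such an allocation can be found by a deterministic polynomial time algorithm.
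\end{theorem}

Together, these two results determine exactly which vectors of entitlements admit a positive guarantee. The guarantee does not deteriorate as the entitlements approach $(\frac12,\frac12)$. In the exceptional case, the obstacle is always a single item.

\begin{proposition}\label{prop:one}
For submodular valuations and arbitrary entitlements, including $(\frac12,\frac12)$, one can allocate in polynomial time all items except at most one, so that every agent gets at least $\frac1{100}$ of her APS.
\end{proposition}

For equal entitlements we obtain a better constant. This result is existential, and uses a theorem of Li and Sun~\cite{LS26} as a black box.

\begin{theorem}\label{thm:MMS}
For $n\ge3$ agents with equal entitlements and submodular valuations (nonnegative, not necessarily monotone), there is a complete allocation in which every agent gets at least $\frac1{10}$ of her MMS.
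\end{theorem}

For monotone valuations, constant guarantees extend from submodular valuations to XOS valuations (maxima of nonnegative additive functions) and to subadditive valuations. Our theorems have no such extension.

\begin{proposition}\label{prop:XOS}
For every $n\ge2$ there is an instance with $n$ agents of equal entitlements, in which every valuation is nonnegative, subadditive and a maximum of additive functions (with coefficients of both signs), every agent has positive MMS, and every complete allocation gives some agent value~$0$.
\end{proposition}

We did not optimize the constants. For monotone valuations those of~\cite{BUF23} are better.

\subsection{Basic definitions}\label{sec:definitions}

\begin{definition}[Maximin share]
$\MMS_i$ is the maximum of $\min_k v_i(S_k)$ over all partitions $(S_1,\dots,S_n)$ of $\M$.
\end{definition}

\begin{definition}[Anyprice share]\label{def:APS}
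$\APS_i$ is the largest $\mu$ for which there is a random bundle $S$ such that $v_i(S)\ge\mu$ always holds, and $\Pr[e\in S]=b_i$ for every item $e$.
\end{definition}

For goods, the definition in~\cite{BEF24} requires only $\Pr[e\in S]\le b_i$. The two definitions agree for monotone valuations, because items can be added to $S$. For non-monotone valuations the inequality would allow the agent to discard items, and complete allocations cannot approximate the resulting benchmark (Remark~\ref{rem:disposal}). If $b_i=\frac1n$ then $\APS_i\ge\MMS_i$, as $S$ can be a random bundle of an MMS partition.

\subsection{Related work}

We group earlier results by the way in which they deal with unwanted items.

\begin{itemize}
\item \emph{Monotone valuations.} For submodular valuations, Barman and Krishnamurthy~\cite{BK20} gave the first constant approximation of the MMS, and Ghodsi et al.~\cite{GHSSY22} obtained $\frac13$. The ratios in~\cite{BUF23} are $\frac{10}{27}$ for the MMS and $\frac13$ for the APS. No ratio above $\frac23$ is possible~\cite{CCMS25}. For XOS valuations there are $\frac5{16}$-MMS allocations~\cite{LS26} and $\frac14$-APS allocations~\cite{FR26}. Constant approximations of the MMS were recently obtained also for subadditive valuations~\cite{FF26,NPS26}.

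\item \emph{Non-monotone valuations, when items may be left unallocated.} Amanatidis et al.~\cite{ABLLR24} study round-robin protocols for submodular objectives, possibly non-monotone, under feasibility constraints. They obtain envy-based and maximin-type guarantees adapted to the constraints. Existence of partial allocations that approximate the MMS or the APS also follows from the results for XOS valuations (see the proof of Claim~\ref{cl:XOS}). These results do not place the remaining items.

\item \emph{Non-monotone valuations, when all items are allocated.} For additive valuations that may take negative values, Kulkarni, Mehta and Taki~\cite{KMT21} showed that no positive fraction of the MMS can be guaranteed. Hence nonnegativity cannot simply be dropped. Cousins, Viswanathan and Zick~\cite{CVZ23} consider a subclass of submodular functions with marginals in $\{-1,0,c\}$, and obtain MMS allocations in the additive case. Barman and Verma~\cite{BV25} study relaxations of envy-freeness and equitability for non-monotone valuations.
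\end{itemize}

We know of no earlier constant share guarantee for complete allocations under general nonnegative submodular valuations.

Our proofs use several known ideas. Bidding the whole budget on a large item, and otherwise bidding in proportion to marginal value, is the strategy of~\cite{BUF23}. We use it in an ascending auction in which items can be taken from their current owners, in the spirit of~\cite{DNS10,FKL12}. Prices bounded by entitlements also guide the local improvements in~\cite{FR26}. Keeping two disjoint greedy solutions in order to overcome non-monotonicity goes back to Gupta et al.~\cite{GRST10}. Lowering guesses for the shares is a technique of~\cite{GHSSY22}, also used in~\cite{BUF23}. The new parts are the reduction to a single problematic item, and the arguments that find an agent to take it.

\section{Proofs of our results}

\subsection{Preliminaries}

We write $S+e$ and $S-e$ for adding and removing an item, $f(e)$ for $f(\{e\})$, and $f(e\mid S)$ for $f(S+e)-f(S)$. Every nonnegative submodular function $f$, normalized or not, satisfies
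\begin{gather}
f(S\cup T)\le f(S)+f(T),\qquad f(S\cap T)\le f(S)+f(T),\label{eq:basic}\\
f(S\cup T)\le f(S)+\sum_{e\in T\setminus S}f(e\mid S).\label{eq:marginals}
\end{gather}
A bundle $A$ is \emph{trim} for $v$ if $v(e\mid A-e)\ge0$ for all $e\in A$. By submodularity, $v$ is then monotone on the subsets of $A$. Any bundle can be made trim without losing value, by repeatedly deleting an item of negative marginal value.

The case $n=1$ is trivial, so we assume that $n\ge2$. Valuations will be scaled so that every agent is to get value at least~$1$. A complete allocation with this property is \emph{successful}. Throughout,
\[
\tau=2\ \text{ if } n\ge3,\qquad \tau=3\ \text{ if } n=2.
\]

\begin{lemma}\label{lem:orphan}
Let $A_1,\dots,A_n$ be disjoint bundles with $v_j(A_j)\ge\tau$ for all $j$, and let $L$ be the set of remaining items. In polynomial time one can find either a successful allocation, or an item $z\in L$ such that $v_j(A_j+z)<1$ for every agent $j$.
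\end{lemma}

\begin{proof}
Call $X\subseteq L$ \emph{fatal} for $j$ if $v_j(A_j\cup X)<1$. By the second inequality in~\eqref{eq:basic}, any collection of at most $\tau$ sets that are fatal for $j$ has a common item, as otherwise $v_j(A_j)<\tau$. We are done once $L$ is distributed so that no agent gets a set that is fatal for her. In particular, we may assume that $L$ is fatal for everyone.

Consider the first $\min\{n,3\}$ agents. We maintain a set $X$ that is fatal for all of them, starting with $X=L$. While $|X|\ge2$, split $X$ into nonempty sets $X'$ and $X''$.

If $n\ge3$, each of the three agents finds at most one of the disjoint sets $X',X'',L\setminus X$ fatal. By Hall's theorem, the three sets can be matched to agents for whom they are not fatal, unless one set is fatal for all three agents. That set is not $L\setminus X$, which is disjoint from $X$. So it is a proper subset of $X$, and we continue with it.

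If $n=2$, the sets $X$, $L\setminus X'$ and $L\setminus X''$ have no common item. Hence, without loss of generality, $L\setminus X'$ is not fatal for agent~1. We are done unless $X'$ is fatal for agent~2. In that case $L\setminus X'$ is not fatal for agent~2, and we are done unless $X'$ is fatal also for agent~1. We then continue with $X'$.

Eventually $X=\{z\}$, and so $L-z$ is not fatal for agent~1. If $\{z\}$ is not fatal for some agent, give $z$ to her and $L-z$ to agent~1. Otherwise, output $z$.
\end{proof}

We call such an item $z$ an \emph{orphan}. An agent who is ruined by $z$ cannot be hurt much by the other items.

\begin{claim}\label{cl:collector}
If $v(A+z)<1$, then every bundle $Y$ with $z\notin Y$ satisfies $v(Y)>v(Y\cap A)-1$.
\end{claim}

\begin{proof}
By~\eqref{eq:basic}, $v(Y\cap A)=v(Y\cap(A+z))\le v(Y)+v(A+z)$.
\end{proof}

Given an orphan $z$, we shall rebuild the allocation so that one agent gets $z$ as part of a valuable bundle. Another agent $a$, the \emph{collector}, gets all items not given to others. By Claim~\ref{cl:collector}, she gets value at least~$1$ if the part of $A_a$ that she ends up with has value at least~$2$.

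In both of our theorems, some agents are designated as \emph{holders}. The bundle $A_j$ of a holder is a single item $e_j$, and $H$ denotes the set of these items. An item $e\ne z$ is a \emph{key} for agent $i$ if $v_i(\{e,z\})\ge2$. As $z$ is an orphan, the item of a holder is not a key for her. We write $f_i(X)=v_i(X+z)$. This is a nonnegative submodular function on $\M-z$.

\begin{claim}\label{cl:easy}
Given an orphan $z$, a successful allocation can be found in each of the following cases.
\begin{enumerate}
\item[(a)] Some agent $i$ has $v_i(z)\ge1$.
\item[(b)] $n\ge3$, $|H|\le2$, and every agent has a key in $H$.
\end{enumerate}
\end{claim}

\begin{proof}
In case (a), give $\{z\}$ to $i$, let the others keep their bundles, and make one of them the collector. Now suppose that (b) holds and (a) does not. There must be two holders $i$ and $i'$, and the item of each is a key for the other. Give $\{e_{i'},z\}$ to $i$. Give $\{e_i\}$ to $i'$, which has value at least $v_{i'}(\{e_i,z\})-v_{i'}(z)>1$. The others keep their bundles, and one of them is the collector.
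\end{proof}

\begin{claim}\label{cl:three}
Let $0<s\le\tau$. If $v(A)\ge\tau+s$ and $v(e)\le\tau$ for all $e\in A$, then $A$ has a partition $A^1,A^2,A^3$ (empty parts allowed) with $v(A\setminus A^r)\ge s$ for $r=1,2,3$.
\end{claim}

\begin{proof}
Order $A$, and take the shortest prefix of value at least $s$. Let $A^2$ consist of its last item, $A^1$ of the earlier items, and $A^3$ of the later ones. Then $v(A\setminus A^3)\ge s$. Both $A^1$ and $A^2$ have value at most $\tau$, so the other two inequalities follow from~\eqref{eq:basic}.
\end{proof}

We also use the following result of Buchbinder, Feldman, Naor and Schwartz~\cite{BFNS15}. Given a nonnegative submodular function $f$ and a set $Q$, their deterministic \emph{double greedy} algorithm finds in polynomial time a set $X\subseteq Q$ with $f(X)\ge\frac13\max_{Y\subseteq Q}f(Y)$.

\subsection{Approximate APS-fair complete allocations}\label{sec:APS}

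Call a bundle \emph{full} for agent $j$ if she values it at least $99$, and call $j$ \emph{modest} if $\APS_j\ge99$. This section proves the following lemma.

\begin{lemma}\label{lem:main}
If the vector of entitlements is not $(\frac12,\frac12)$, the procedure described below either finds a successful allocation, or names an agent who is not modest.
\end{lemma}

\subsubsection*{An ascending version of the bidding game}

Every item $e$ has a price $p_e$, initially $0$, and is either \emph{available} or \emph{withdrawn}. A bidder takes an available item by raising its price, even if someone else has the item. Items are never given up voluntarily, so every available item of positive price belongs to some bidder. The \emph{spending} of a bidder is the total price of the available items that she currently has.

A \emph{pile bidder} has a nonnegative submodular function $f$, a target $t$, a rate $\kappa$, and a set of items on which she may bid. She keeps two disjoint piles $X_1,X_2$, initially empty, and is \emph{content} if one of them has value at least $t$. If she is not content, her move is to choose a pile $X_c$ and an available item $e\notin X_c$ on which she may bid, such that
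\[
\kappa\, f(e\mid X_c)>1.01\,p_e .
\]
She sets $p_e=\kappa f(e\mid X_c)$ and moves $e$ into $X_c$, possibly from her other pile. If she is not content and has no move, she is \emph{stuck}.

An agent $j$ takes part in the auction as a \emph{regular bidder}, as follows. Call $e$ \emph{large} for $j$ if $v_j(e)\ge\tau$. At first, $j$ keeps at most one item, and is content if she has one. If she has none, she takes an available large item with $p_e<b_j$ and sets $p_e=b_j$. If there is no such item, she permanently becomes a pile bidder who may bid on the items that are not large for her, with
\[
f=v_j,\qquad t=\tau+2,\qquad \kappa=b_j/20 .
\]

The auction repeatedly lets a bidder who is not content make a move. It ends when all bidders are content or some bidder is stuck. It does end, because prices only increase and have finitely many possible values.

\begin{claim}\label{cl:pile}
Consider a pile bidder with $f(e\mid\emptyset)\le d$ for all items on which she may bid, where $d\ge0$.
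\begin{enumerate}
\item[(a)] Her spending never exceeds $\kappa(2t+d)$.
\item[(b)] If she is stuck, then every set $S$ of available items on which she may bid satisfies
\[
f(S)<4.02\,t+\frac{2.02}{\kappa}\;p\bigl(S\setminus(X_1\cup X_2)\bigr).
\]
\end{enumerate}
\end{claim}

\begin{proof}
Order a pile by the times at which its items were last inserted. When $e$ was inserted, the pile contained all of its current predecessors. So $p_e$ is at most $\kappa$ times the marginal value of $e$ over these predecessors. Summing gives $p(X_c)\le\kappa f(X_c)$. Thus each pile has price below $\kappa t$ whenever the bidder is not content. Her spending increases only in her own moves, and by at most $\kappa d$. This proves (a).

For (b), let $\pi=p(S\setminus(X_1\cup X_2))$. As she has no move, \eqref{eq:marginals} gives
\[
f(S\cup X_1)<t+\frac{1.01}{\kappa}\bigl(\pi+p(X_2)\bigr)\le 2.01\,t+\frac{1.01}{\kappa}\,\pi .
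\]
The same bound holds for $S\cup X_2$. These two sets intersect in $S$, so (b) follows from~\eqref{eq:basic}.
\end{proof}

It follows that a regular bidder $j$ never spends more than $b_j$. If $n\ge3$, then once she is a pile bidder she spends at most $10\kappa=b_j/2$.

In the auctions that we run, either nothing is withdrawn, or the withdrawn items are an orphan $z$, with $v_j(z)<1$ for all $j$, and one or two other items. Suppose that a regular bidder $j$ is stuck. Define the \emph{charge} $q_e$ of an item to be $0$ for $z$ and for the items in her piles, $b_j$ for withdrawn items other than $z$, and $p_e$ for all other items.

\begin{claim}\label{cl:stuck}
Suppose that a modest regular bidder $j$ is stuck.
\begin{enumerate}
\item[(a)] $q(\M)\ge1$.
\item[(b)] If $n\ge3$, $z$ is withdrawn and $j$ has no key, then she has a full bundle $T\ni z$ with
\[
2b_j\le q(T)\le q(\M)-1+b_j .
\]
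\end{enumerate}
\end{claim}

\begin{proof}
Call an item other than $z$ \emph{blocked} if it is withdrawn or large for $j$. Every blocked item has charge at least $b_j$, because the available large items had price at least $b_j$ when $j$ became a pile bidder. If $S$ contains neither $z$ nor a blocked item, then Claim~\ref{cl:pile} gives
\[
v_j(S)<4.02(\tau+2)+40.4\,q(S)/b_j .
\]
So if such a set has $v_j(S)\ge97$, then $q(S)>b_j$, and for $n\ge3$ even $q(S)>2b_j$.

A full bundle has value more than $98$ after $z$ is removed from it. Hence every full bundle, with or without blocked items, has charge at least $b_j$. Let $S$ be a random full bundle as in Definition~\ref{def:APS}. Then $b_j\,q(\M)=\mathbb{E}[q(S)]\ge b_j$, which proves (a).

For (b), let $T$ have the least charge among full bundles that contain $z$. Such bundles exist because $\Pr[z\in S]=b_j>0$. We have
\[
b_j\,q(\M)=\mathbb{E}[q(S)]\ge(1-b_j)b_j+b_j\,q(T),
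\]
which gives the upper bound. The lower bound is clear if $T$ has two blocked items. Otherwise, remove from $T$ the item $z$ and the blocked item, if there is one. As $j$ has no key, the removed set has value below $2$. The rest has value above $97$, and hence charge above $2b_j$.
\end{proof}

\subsubsection*{Allocating all items but one}

The procedure starts with the \emph{first auction}, in which all items are available and all agents are regular bidders. If an agent $j$ gets stuck, then $q(\M)\le1-b_j$. By Claim~\ref{cl:stuck} she is not modest, and we name her.

Otherwise, all agents end up content. The holders are the agents who did not become pile bidders, and each holder $j$ has a bundle $A_j=\{e_j\}$ with $e_j$ large. For every other agent $j$, let $A_j$ be obtained by trimming a pile of value at least $\tau+2$. We apply Lemma~\ref{lem:orphan} to these bundles, and are done unless it returns an orphan $z$. By Claim~\ref{cl:collector}, we can already allocate all items except $z$, with every agent getting value at least~$1$. This is the weaker conclusion needed for Proposition~\ref{prop:one}.

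Before placing $z$, we explain the difficulty. A modest agent has a full bundle that contains $z$, but possibly only one. The other items of this bundle may be precisely those that many holders need. If she takes them, these holders must be served again, and an arbitrary choice of the agent leaves no room for that. The room comes from Claim~\ref{cl:stuck}(b): an agent whose full bundles containing $z$ are all expensive can withstand a correspondingly higher total price. We therefore look for an agent for whom taking $z$ is approximately cheapest, and give her additional money. Agents who need just one item in order to take $z$ are treated separately, and so is the case of few holders.

By Claim~\ref{cl:easy}(a), we assume from now on that $v_j(z)<1$ for all $j$.

\subsubsection*{Case 1: there are at most two holders}

Suppose first that some agent $i$ has no key in $H$. For every non-holder $j\ne i$, split $A_j$ as in Claim~\ref{cl:three} with $s=2$. For $r=1,2,3$, let $Q_r$ be obtained from $\M\setminus(H+z)$ by removing all the sets $A_j\setminus A_j^r$. The three sets $Q_r$ cover $\M\setminus(H+z)$.

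If $i$ is modest, she has a full bundle $T\ni z$. Every item of $H$ has marginal value below $2$ over any set containing $z$, so $v_i(T\setminus H)\ge95$. By~\eqref{eq:basic}, $f_i(T\cap Q_r)\ge\frac{95}3$ for some $r$. We run double greedy with $f_i$ on each $Q_r$, and name $i$ unless we find $X\subseteq Q_r$ with $f_i(X)\ge1$. If we do, give $X+z$ to $i$. The other holders keep their items, and every other non-holder $j$ keeps $A_j\setminus A_j^r$. Any agent other than $i$ can be the collector, because the bundles $A_j$ are trim. The allocation is successful.

Suppose now that every agent has a key in $H$. If $n\ge3$, we use Claim~\ref{cl:easy}(b). If $n=2$, then both agents are holders, and $e_2$ is a key for agent~1. Here we use our assumption on the entitlements, and number the agents so that $b_2<\frac12$. If agent~2 is modest, her random full bundle misses both $e_1$ and $e_2$ with probability at least $1-2b_2>0$. Removing $z$ from such a bundle leaves value more than $98$. So we name agent~2 unless double greedy finds $X\subseteq\M\setminus\{e_1,e_2,z\}$ with $v_2(X)\ge2$.

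If $v_2(X+z)\ge1$, give $X+z$ to agent~2 and make agent~1 the collector. Otherwise, give $\{e_2,z\}$ to agent~1 and everything else to agent~2. By Claim~\ref{cl:collector} with $A=X$, agent~2 gets value more than~$1$.

\subsubsection*{Case 2: there are at least three holders, and some agent has a key}

Among the agents who have a key, let $i$ have the largest entitlement, and let $e$ be a key for her. Choose a holder $a\ne i$ with $e_a\ne e$. Withdraw $z$, $e$ and $e_a$, and run a new auction, from zero prices, among the other $n-2$ agents. If they all become content, give each of them her large item or her better pile, give $\{e,z\}$ to $i$, and make $a$ the collector.

If an agent $j$ gets stuck, then
\[
q(\M)\le(1-b_j-b_i-b_a)+2b_j<1+b_j-b_i .
\]
If $j$ has a key, then $b_j\le b_i$, and so $q(\M)<1$. If she has no key, we use $q(\M)<1+b_j$. By parts (a) and (b) of Claim~\ref{cl:stuck} respectively, $j$ is not modest, and we name her.

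\subsubsection*{Case 3: there are at least three holders, and no agent has a key}

Save the final state of the first auction, and denote its prices by $p^0$. Let $B$ be the total entitlement of the non-holders. (The terms holder and non-holder continue to refer to this state.) Fix a holder $a$, and withdraw $z$ and $e_a$, removing $z$ from any pile that contains it.

For an agent $i\ne a$ and a number $y\ge B/2$, the \emph{trial} $(i,y)$ resumes the auction from the saved state, with two changes.
\begin{itemize}
\item Agents $a$ and $i$ are regarded as content and make no more moves. The items of $i$ retain their prices and count as her spending until other bidders take them.
\item A new pile bidder, the \emph{carrier}, joins the auction. She may bid on all available items, with $f=f_i$, $t=1$ and $\kappa=y/4$.
\end{itemize}
As $i$ has no key, Claim~\ref{cl:pile} applies to the carrier with $d=2$, and she spends at most $y$. If a trial ends with all bidders content, we get a successful allocation. Agent $i$ gets $z$ and the better pile of the carrier, each agent other than $a$ and $i$ gets her large item or better pile, and $a$ is the collector.

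\begin{claim}\label{cl:carrier}
If the carrier gets stuck in trial $(i,y)$, then every full bundle $T\ni z$ of agent $i$ satisfies $p^0(T\setminus\{z,e_a\})>9y$.
\end{claim}

\begin{proof}
Let $S=T\setminus\{z,e_a\}$. As $e_a$ is not a key, $f_i(S)\ge97$. Claim~\ref{cl:pile} gives $97<4.02+8.08\,p(S)/y$, and hence $p(S)>11y$.

In the saved state every holder other than $a$ spends exactly her entitlement, and she never spends more. The non-holders together spend at most $B/2$, and the carrier at most $y$. So the total price of the available items has risen by at most $B/2+y\le2y$. No price has fallen, and therefore $p^0(S)\ge p(S)-2y>9y$.
\end{proof}

Let $y_0=\frac12(B+\min_jb_j)$. For $y=y_0,2y_0,4y_0,\dots$ in turn, we run the trials $(i,y)$ for all $i\ne a$. If a trial ends with all bidders content, we are done. If a regular bidder gets stuck, we stop and name her. If the carrier gets stuck in all trials for a value $y\ge\frac19$, we stop and name any agent $i\ne a$. This last step is correct: as $p^0(\M)\le1$, Claim~\ref{cl:carrier} shows that $i$ has no full bundle containing $z$. The next claim completes the proof of Lemma~\ref{lem:main}.

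\begin{claim}
A regular bidder $j$ who gets stuck in one of these trials is not modest.
\end{claim}

\begin{proof}
Let the trial be $(i,y)$, and let $B_j\ge B-b_j$ be the total entitlement of the non-holders other than $j$. The total charge consists of the spending of the agents other than $j$ and $a$, the spending of the carrier, and the charge of $e_a$. Hence
\[
q(\M)\le\Bigl(1-b_j-b_a-\frac{B_j}2\Bigr)+y+b_j<1+y-\frac{B_j}2 .
\]
Suppose that $j$ is modest. By Claim~\ref{cl:stuck}(b), she has a full bundle $T\ni z$ with
\begin{equation}\label{eq:T}
2b_j\le q(T)<b_j+y-\frac{B_j}2 .
\end{equation}
This gives $y>b_j+B_j/2$. In particular $y>b_j$, and $y>\frac12(B+b_j)\ge y_0$. So trial $(j,y/2)$ was run earlier, and its carrier got stuck. By Claim~\ref{cl:carrier}, $p^0(T\setminus\{z,e_a\})>4.5\,y$. Current prices are at least $p^0$, and the piles of $j$ have total price at most $b_j/2$. Thus $q(T)>4.5\,y-b_j/2>b_j+y$, contradicting~\eqref{eq:T}.
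\end{proof}

We can now prove the existence part of Theorem~\ref{thm:APS}. If all agents have positive APS, scale each valuation so that $\APS_j=99$. All agents are then modest, and Lemma~\ref{lem:main} gives a successful allocation. If some agents have APS~$0$, scale the other valuations in the same way and run the first auction among the other agents only. By Claim~\ref{cl:stuck}(a) they all become content, and the remaining items can go to an agent of APS~$0$.

\subsection{Approximate MMS-fair complete allocations}

Li and Sun~\cite[Theorem 1.3]{LS26} proved that for any number of agents with equal entitlements and monotone XOS valuations, some allocation gives every agent at least $\frac5{16}$ of her MMS. We use the following consequence.

\begin{claim}\label{cl:XOS}
Suppose that each of $k$ agents with submodular valuations has $k$ disjoint bundles in $U\subseteq\M$, each of value at least $\mu$. Then the agents can be given disjoint trim subsets of $U$, each of value at least $\frac5{16}\mu$.
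\end{claim}

\begin{proof}
The monotone function $\bar v(S)=\max_{A\subseteq S}v(A)$ is XOS. To see this, let $A$ attain the maximum for $S$, and note that $A$ is trim. Order $A$, let $w_e\ge0$ be the marginal value of $e\in A$ over its predecessors, and let $w_e=0$ outside $A$. Then $w(S)=\bar v(S)$, and $w(Y)\le v(Y\cap A)\le\bar v(Y)$ for all $Y$. Now apply the theorem of Li and Sun to the functions $\bar v_j$ on $U$, and let each agent keep the best subset of her bundle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:MMS}]
Scale the valuations so that every positive MMS equals $10$. If some agent has MMS~$0$, serve the agents of positive MMS by Claim~\ref{cl:XOS} and give her the rest. So assume that $\MMS_j=10$ for all $j$, and fix an MMS partition for each agent. We need a successful allocation.

As long as some unserved agent values an unassigned item at least $2$, give her this item and make her a holder. Let $h=|H|$. Each of the $n-h$ non-holders has at least $n-h$ MMS bundles that avoid $H$. By Claim~\ref{cl:XOS}, they can be given disjoint bundles $A_j\subseteq\M\setminus H$ of value at least $3$. Every item of such a bundle has value below $2$ to its owner.

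By Lemma~\ref{lem:orphan} and Claim~\ref{cl:easy}(a), we may assume that there is an orphan $z$ with $v_j(z)<1$ for all $j$. Let $T_j$ be the MMS bundle of $j$ that contains $z$.

Suppose first that $v_i(T_i\setminus H)\ge6$ for some $i$. For every non-holder $j\ne i$, split $A_j$ as in Claim~\ref{cl:three} with $s=1$. Fix two agents other than $i$. For $a$ being either of them and $r\in\{1,2,3\}$, let $Q_{a,r}$ be obtained from $\M\setminus(H+z)$ by removing $A_a$ and all the sets $A_j\setminus A_j^r$. These six sets cover $\M\setminus(H+z)$. By~\eqref{eq:basic}, one of them has $f_i(T_i\cap Q_{a,r})\ge1$. Give $(T_i\cap Q_{a,r})+z$ to $i$. Agent $a$ keeps all of $A_a$ and is the collector. Every other agent $j$ keeps $e_j$ if she is a holder, and $A_j\setminus A_j^r$ if not. This allocation is successful.

Otherwise, \eqref{eq:basic} implies that
\begin{equation}\label{eq:H}
f_j(T_j\cap H)>4\qquad\text{for every agent } j.
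\end{equation}
We distinguish three cases.
\begin{enumerate}
\item $h\le2$. By~\eqref{eq:H} every agent has a key in $H$, and Claim~\ref{cl:easy}(b) applies.

\item $h\ge3$, and some agent $i$ has a key $e$. Give her $\{e,z\}$, and choose as collector a holder $a\ne i$ with $e_a\ne e$. Each of the other $n-2$ agents has $n-2$ MMS bundles that avoid $e$ and $e_a$. These have value at least $9$ after $z$ is removed. Serve these agents by Claim~\ref{cl:XOS}.

\item $h\ge3$, and no agent has a key. Let $i$ minimize $|T_i\cap H|$, and denote the minimum by $x$. By~\eqref{eq:H}, $x\ge3$, so there is a holder $a\ne i$ with $e_a\in T_i$. Let $X=(T_i\cap H)-e_a$. Then $f_i(X)>4-f_i(e_a)>2$. Give $X+z$ to $i$, let every other holder whose item is not in $X$ keep it, and make $a$ the collector.

As $|X|=x-1$, this serves at least $h-x+1$ agents, including $i$. By the choice of $i$, at most $h-x+1$ MMS bundles of any agent $j$ meet $H$, and $T_j$ is one of them. So if $k$ agents remain unserved, each of them has at least $k$ MMS bundles in $\M\setminus(H+z)$. Serve them by Claim~\ref{cl:XOS}.\qedhere
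\end{enumerate}
\end{proof}

\subsection{Polynomial time algorithms}

We now complete the proofs of Theorem~\ref{thm:APS} and Proposition~\ref{prop:one}. The values of the APS are not known to the algorithm. As in~\cite{GHSSY22,BUF23}, we maintain a guess $g_j$ for every agent, initially $g_j=\sum_ev_j(e)\ge\APS_j$. We run the procedure of Section~\ref{sec:APS} with the valuations $99\,v_j/g_j$. If it names an agent $j$, then $\APS_j<g_j$. We then multiply $g_j$ by $0.99$ and start again. Thus $g_j\ge0.99\,\APS_j$ always holds, and a successful allocation gives each agent an unscaled value of at least $g_j/99\ge\APS_j/100$.

If $g_j<0.99$ then $\APS_j=0$, because $\APS_j$ is an integer. Once there is such an agent, we run only the first auction, among the agents whose guesses are at least $0.99$, and give her the remaining items. A stuck agent has her guess lowered as before. Altogether the procedure is restarted $O(n\log(K+1))$ times.

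Each run takes polynomial time. It contains $O(n\log(1/\min_jb_j))$ auctions. In an auction, a given agent buys a given large item at most once, as its price is then at least her entitlement. Every move of a pile bidder either makes a price positive or multiplies it by more than $1.01$. Prices never exceed $1$ (note that $y\le1$ in all trials). Positive prices are at least $\min_jb_j/K$, because all rates are at least $\min_jb_j/20$ and positive scaled marginal values are at least $99/K$. So each auction has polynomially many moves. The other steps are trimming, double greedy, testing for keys, and the constructions in Lemma~\ref{lem:orphan} and Claims~\ref{cl:easy} and~\ref{cl:three}, which are all polynomial. This proves Theorem~\ref{thm:APS}.

For Proposition~\ref{prop:one} we use the same algorithm, but stop when an orphan is found. We discard the orphan and make any agent the collector. Up to that point the procedure makes no assumption on the entitlements.

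\subsection{Negative examples}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The items are $1,2,3,4$. Agent~1 has the arcs $(1,2)$ and $(3,4)$, and agent~2 has the arcs $(1,4)$ and $(3,2)$. An agent values a bundle by the number of her arcs that leave it. The partition $\{1,4\},\{2,3\}$ shows that $\MMS_1\ge1$, and the partition $\{1,2\},\{3,4\}$ shows that $\MMS_2\ge1$.

Suppose that both agents get positive value. Then each has exactly one of the items $1$ and $3$. If agent~1 has item~$1$, then neither agent has item~$2$. If she has item~$3$, then neither agent has item~$4$. In both cases the allocation is not complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:XOS}]
Let $\M=\{1,\dots,n\}^n$, and let $S_{i,k}$ be the set of items whose $i$th coordinate is $k$. Define $v_i(X)=|X|$ if $X\subseteq S_{i,k}$ for some $k$, and $v_i(X)=0$ otherwise. This function is nonnegative and subadditive. It is the maximum of the zero function and $n$ additive functions, where the $k$th function has coefficient $1$ on $S_{i,k}$ and $-n^n$ elsewhere. The partition $S_{i,1},\dots,S_{i,n}$ shows that $\MMS_i>0$.

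If all agents get positive value, then the bundle of each agent $i$ lies in some set $S_{i,k_i}$. An item whose $i$th coordinate differs from $k_i$ for every $i$ is then left unallocated.
\end{proof}

\begin{remark}\label{rem:disposal}
Theorem~\ref{thm:APS} fails if Definition~\ref{def:APS} is relaxed to $\Pr[e\in S]\le b_i$. Fix an item $z$. Let every agent value a bundle at $1$ if it is nonempty and avoids $z$, and at $0$ otherwise. This valuation is submodular. If there are at least $1/\min_ib_i$ items other than $z$, then every relaxed share equals $1$, whereas the agent who receives $z$ gets value~$0$.
\end{remark}

\begin{thebibliography}{GHSSY22}

\bibitem[ABLLR24]{ABLLR24} G.~Amanatidis, G.~Birmpas, P.~Lazos, S.~Leonardi and R.~Reiffenh\"auser. Algorithmically fair maximization of multiple submodular objective functions and implications to constrained fair division. arXiv:2402.15155.

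\bibitem[BEF24]{BEF24} M.~Babaioff, T.~Ezra and U.~Feige. Fair-share allocations for agents with arbitrary entitlements. \emph{Mathematics of Operations Research}, 49(4):2180--2211, 2024.

\bibitem[BFNS15]{BFNS15} N.~Buchbinder, M.~Feldman, J.~Naor and R.~Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. \emph{SIAM Journal on Computing}, 44(5), 2015.

\bibitem[BK20]{BK20} S.~Barman and S.~K.~Krishnamurthy. Approximation algorithms for maximin fair division. \emph{ACM Transactions on Economics and Computation}, 8(1), 2020.

\bibitem[Bud11]{Budish11} E.~Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem[BUF23]{BUF23} G.~Ben Uziahu and U.~Feige. On fair allocation of indivisible goods to submodular agents. arXiv preprint, March 2023.

\bibitem[BV25]{BV25} S.~Barman and P.~Verma. Fair division beyond monotone valuations. arXiv preprint, 2025.

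\bibitem[CCMS25]{CCMS25} G.~Christodoulou, V.~Christoforidis, S.~Mastrakoulis and A.~Sgouritsa. Maximin share guarantees for few agents with subadditive valuations. arXiv:2502.05141.

\bibitem[CVZ23]{CVZ23} C.~Cousins, V.~Viswanathan and Y.~Zick. The good, the bad and the submodular: fairly allocating mixed manna under order-neutral submodular preferences. arXiv:2307.12516.

\bibitem[DNS10]{DNS10} S.~Dobzinski, N.~Nisan and M.~Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[FF26]{FF26} U.~Feige and A.~Fine. Constant-MMS allocations with subadditive valuations. arXiv:2612.31277.

\bibitem[FKL12]{FKL12} H.~Fu, R.~Kleinberg and R.~Lavi. Conditional equilibrium outcomes via ascending price processes with applications to combinatorial auctions with item bidding. In \emph{EC}, 2012.

\bibitem[FR26]{FR26} U.~Feige and S.~Rashkovits. Approximate APS allocations for XOS valuations by maximizing price-margins. arXiv:2612.42896.

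\bibitem[GHSSY22]{GHSSY22} M.~Ghodsi, M.~Hajiaghayi, M.~Seddighin, S.~Seddighin and H.~Yami. Fair allocation of indivisible goods: beyond additive valuations. \emph{Artificial Intelligence}, 303:103633, 2022.

\bibitem[GRST10]{GRST10} A.~Gupta, A.~Roth, G.~Schoenebeck and K.~Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. In \emph{WINE}, 2010.

\bibitem[KMT21]{KMT21} R.~Kulkarni, R.~Mehta and S.~Taki. Indivisible mixed manna: on the computability of MMS+PO allocations. In \emph{EC}, 2021.

\bibitem[LS26]{LS26} B.~Li and A.~Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073.

\bibitem[NPS26]{NPS26} R.~Neogi, K.~Pashkovich and C.~Swamy. Constant-factor maximin share allocations over subadditive valuations. arXiv:2612.35816.

\end{thebibliography}

\end{document}
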